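# Catapult Dynamics and Activation Sparsity in ReLU Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide ReLU nets trained in the catapult phase have been observed to develop sparse activations, and to become sparser as the learning rate grows. We prove this for two-layer nets with both layers trained, when the learning rate is raised by a gradual warm-up. The result holds for any $D\geq2$ non-parallel, positively correlated inputs, with arbitrary labels. Gradient descent converges to zero loss however large the final learning rate is. The weights move by an order-one amount and follow a deterministic flow that does not depend on the labels. Along this flow the fraction of active neurons is a strictly decreasing function of the learning rate, which falls from $1/2$ to below $1/D$. In the limit every live neuron responds to exactly one training example, and for linearly independent inputs the neural tangent kernel becomes proportional to the identity. We also find the order of the sparsity gain for a constant learning rate just above the stability threshold. The proof rests on an exact ratchet: an oscillating residual can switch neurons off, but cannot keep them switched back on.

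## 1. Introduction

A wide neural net trained with a small learning rate behaves like a linear model, governed by its neural tangent kernel (NTK) [1, 2]. In this lazy phase the hidden representation is frozen. In particular, half of the ReLU neurons are active on any given input, both before and after training.

The linear description fails once the learning rate $\eta$ exceeds $2/\lambda_0$, where $\lambda_0$ is the top eigenvalue of the initial NTK. Lewkowycz et al. [3] found that training can survive this instability. The loss spikes, the NTK shrinks, and the model converges. Meltzer, Chen and Liu [4] proved that this *catapult phase* exists in several models, including a ReLU net with one datapoint and $\eta\lambda_0<4$. On image data they observed that the activation map of a ReLU net gets steadily sparser as $\eta$ increases, and they conjectured that this sparsity is why such nets generalize well.

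Their observation raises a question that a proof of convergence alone cannot answer: what representation does a catapult learn? An answer requires following individual neurons far from initialization, on many datapoints, while they repeatedly cross the points where the ReLU is not differentiable.

In this work we answer the question for wide two-layer ReLU nets whose learning rate is raised gradually, so that training consists of a sequence of catapults. We prove that every learning rate can be reached in this way, that training converges, and that the trained weights are described by a simple differential equation. We then derive from this equation that sparsity increases strictly with the learning rate, and we determine its limit.

The warm-up is part of our hypotheses. For a learning rate that is constant from the first step, we only treat a window above $\eta\lambda_0=2$.

**Notations:** Greek indices $\alpha,\beta,\gamma$ label datapoints and $i$ labels neurons. We usually drop the neuron index and write $\langle\cdot\rangle$ for the average over the $n$ neurons. A subscript $t$ denotes a step of gradient descent, and $\tau$ is the time of the limiting flow. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on the training inputs and on an upper bound for the learning rate. "With high probability" means with probability tending to one as $n\to\infty$, with all else fixed.

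## 2. Related works

The catapult phase was analyzed for two-layer linear nets in [3], for quadratic approximations of ReLU nets in [5], and for quadratic models and homogeneous nets in [4]. Recent rigorous work covers stochastic gradient descent on one-dimensional inputs [6], a two-neuron ReLU classifier on one-dimensional inputs [7], and convergence rates near the minima of smooth least-squares problems [8].

Zhu et al. [9] showed empirically that raising the learning rate after each catapult triggers another one, and that this reaches learning rates which would diverge if used from the start. Warm-up is interpreted similarly in [10, 11], and tuning the learning rate to the stability threshold is studied in [12]. Our schedule is a version of these procedures.

The idea that oscillations at the edge of stability [13] cause a drift that lowers the sharpness is due to [14, 15]. It is developed into the central flow model in [16]. Our limiting flow is of this type. Those derivations assume a smooth loss. For a ReLU net, the neurons that cross a kink change the NTK at first order in the oscillation amplitude, so they need a different treatment.

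Sparse activations at large learning rates are reported in [4, 17, 18, 19]. Two theoretical results are closest to ours. Ahn et al. [20] prove that a large step size drives a shared bias negative, in a two-parameter approximation of a ReLU net with logistic loss. Andriushchenko et al. [21] show that a step of sharpness-aware minimization contains a term that lowers pre-activations. The first term of (8) below is its analog for plain gradient descent. We know of no earlier theorem that gives the activation map of a wide ReLU net on general data as a function of the learning rate.

## 3. Sparsity as a function of the learning rate

### 3.1 Model definitions

**Data.** We fix $D\ge2$ datapoints $(x_\alpha,y_\alpha)\in\mathbb R^d\times\mathbb R$ and assume throughout:

> **(A)** $G_{\alpha\beta}\equiv x_\alpha^Tx_\beta>0$ for all $\alpha,\beta$, and no two inputs are parallel.

This holds for non-proportional images with non-negative pixels and overlapping supports. It also holds for any set of distinct inputs once a large enough constant coordinate is appended, which amounts to giving the neurons a bias. Some assumption is needed for sparsity. If the inputs come in pairs $\pm x$, then barring ties every neuron is active on exactly half of them.

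**ReLU net.** With $\sigma(h)=\max(h,0)$ and $\sigma'(0)=0$, the model and the loss are

$$z(x)=\frac1{\sqrt n}\sum_{i=1}^nv_i\,\sigma(u_i^Tx),\qquad L=\frac12\sum_{\alpha=1}^D(z(x_\alpha)-y_\alpha)^2.\tag{1}$$

The neurons $\theta_i=(u_i,v_i)$ are initialized independently from $\mathcal N(0,\mathbb I_{d+1})$, and we set $\rho_i=|\theta_{i,0}|$. Compared with [4] we omit a factor $1/D$ from both the loss and the NTK, which leaves the normalized learning rate $\eta\lambda_0$ unchanged.

The *pattern* of a neuron is $P(u)=\{\alpha:x_\alpha^Tu>0\}$, and we write $P_t=P(u_t)$. For $w\in\mathbb R^D$ define

$$a_w(u)=\sum_{\alpha\in P(u)}w_\alpha x_\alpha,\qquad \phi_w(u)=\sum_\alpha w_\alpha\sigma(x_\alpha^Tu)=u^Ta_w(u).\tag{2}$$

Let $f_{t,\alpha}=(z_t(x_\alpha)-y_\alpha)/\sqrt n$ and $r_t=\eta_tf_t$. Full-batch gradient descent with learning rates $\eta_t$ is

$$u_{t+1}=u_t-v_t\,a_{r_t}(u_t),\qquad v_{t+1}=v_t-\phi_{r_t}(u_t).\tag{3}$$

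The NTK is $H_t=\langle K(\theta_t)\rangle$, where

$$K_{\alpha\beta}(\theta)=\sigma(x_\alpha^Tu)\sigma(x_\beta^Tu)+v^2G_{\alpha\beta}\mathbb 1_{\alpha,\beta\in P(u)},\qquad w^TKw=\phi_w^2+v^2|a_w|^2.\tag{4}$$

Its top eigenvalue is $\lambda_t$. The fraction of neurons active on an input $x$ is $p_t(x)=\langle\mathbb 1_{x^Tu_t>0}\rangle$. The *density* is $p_t=D^{-1}\sum_\alpha p_t(x_\alpha)$, so that $1-p_t$ is the sparsity in the sense of [4].

**Schedules.** We call a run of gradient descent *$\varepsilon$-gentle* if, at $t=0$ and at every step where the learning rate is changed,

$$L_t\le\varepsilon^2n,\qquad|\eta_t\lambda_t-2|\le\varepsilon.\tag{5}$$

Nothing is assumed at the other steps. One example, with high probability, is the constant rate $(2+\varepsilon)/\lambda_0$. Our main example is the *warm-up to a target $\eta$*, defined by $\eta_{-1}=0$ and

$$\eta_t=\begin{cases}\min\{\eta,\ \max\{\eta_{t-1},(2+\varepsilon)/\lambda_t\}\}&\text{if }L_t\le\varepsilon^2n,\\ \eta_{t-1}&\text{otherwise.}\end{cases}\tag{6}$$

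This rule keeps the learning rate slightly super-critical and pauses during loss spikes.

**Limiting flow.** Let $\Theta(\tau)=(U(\tau),V(\tau))$ start from $\mathcal N(0,\mathbb I_{d+1})$ and solve

$$\dot U=-\phi_e(U)\,a_e(U),\qquad\dot V=-|a_e(U)|^2\,V.\tag{7}$$

Here $e=e(\tau)$ is the positive unit top eigenvector of $\mathcal H(\tau)=\mathbb E\,K(\Theta(\tau))$, and $\Lambda(\tau)$ is its eigenvalue.

Appendix A shows that (7) has a unique solution with continuous $e$, and that $\Lambda$ decreases strictly and continuously to zero. Put $\eta_c=2/\Lambda(0)$. For $\eta\ge\eta_c$ define $\tau(\eta)$ by $\Lambda(\tau(\eta))=2/\eta$, and set $\tau(\eta)=0$ for smaller $\eta$. Finally, let

$$p(x;\eta)=\mathbb P\big(x^TU(\tau(\eta))>0\big),\qquad p(\eta)=D^{-1}\sum_\alpha p(x_\alpha;\eta).$$

We write $\Theta_i=(U_i,V_i)$ for the solution of (7), with this same path $e$, that starts from $\theta_{i,0}$.

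### 3.2 Summary of Results

Table 1 collects the results. We first show that gradient descent converges and follows the flow.

| Learning rate | Final density | Final NTK |
|---|---|---|
| Constant $\eta<\eta_c$ (lazy phase, known) | $1/2+o(1)$ | $\mathcal H(0)+o(1)$ |
| Constant $\eta=(2+\varepsilon)/\lambda_0$ | between $1/2-C\varepsilon$ and $1/2-c\varepsilon$ | $\mathcal H(0)+O(\varepsilon)$ |
| Warm-up to any $\eta>\eta_c$ | $p(\eta)+O(\varepsilon)$, with $p$ strictly decreasing | $\mathcal H(\tau(\eta))+O(\varepsilon)$ |
| Limit $\eta\to\infty$ of the flow | below $1/D$ | $\eta\mathcal H\to2\,\mathbb I$ for linearly independent inputs |

*Table 1: The trained two-layer ReLU net under assumption (A).*

**Theorem 1.** *Fix $\bar\eta>\eta_c$. There are $C,\varepsilon_0>0$ such that for each $0<\varepsilon\le\varepsilon_0$, with high probability, every $\varepsilon$-gentle run with $\sup_t\eta_t\le\bar\eta$ has the following properties.*

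*(a) The weights converge and $L_t\to0$. At all times $L_t\le C\varepsilon^2n$.*

*(b) For every step $t$ and every neuron $i$,*

$$|u_{i,t}-U_i(\tau(\eta_t))|\le C\varepsilon\rho_i.$$

*The NTK, the weight norm $\langle|\theta_t|^2\rangle$, the density $p_t$, and the fraction of neurons with any given pattern are all within $C\varepsilon$ of their values under the flow at time $\tau(\eta_t)$. The same holds for $p_t(x)$, for any $x\ne0$ fixed in advance.*

*(c) Suppose a neuron is inactive on $x_\alpha$ at some step $s\ge\lceil\log\log n\rceil$. Then it is never again active on $x_\alpha$ at two consecutive steps.*

The next theorem describes the learned representation. Call $x_\alpha$ *extreme* if it is not a non-negative combination of the other inputs. All inputs are extreme if they are linearly independent. The same is true for distinct points of equal norm with a bias coordinate appended.

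**Theorem 2.**

*(a) Let $x$ satisfy $x^Tx_\alpha>0$ for all $\alpha$. Then the pre-activation $x^TU(\tau)$ of every neuron is non-increasing in $\tau$. Moreover $p(x;\eta)$ is strictly decreasing on $[\eta_c,\infty)$, with $p(x;\eta_c)=1/2$.*

*(b) Almost every neuron with $P(U(0))\neq\emptyset$ is active on exactly one training input for all large $\tau$. Hence*

$$\lim_{\eta\to\infty}p(\eta)=\frac{\mathbb P(P(U(0))\ne\emptyset)}{D}<\frac1D.$$

*(c) If all inputs are extreme, then $\eta\,\mathcal H(\tau(\eta))\to2\,\mathbb I$ as $\eta\to\infty$.*

Finally, we apply Theorem 1 to the two schedules above.

**Theorem 3.**

*(a) Fix any $\eta>\eta_c$. For small enough $\varepsilon$, with high probability, the warm-up (6) is $C\varepsilon$-gentle and reaches $\eta$ within $C(\varepsilon^{-1}\log n+\varepsilon^{-2})$ steps. From then on $|p_t-p(\eta)|\le C\varepsilon$, and the loss converges to zero.*

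*(b) For small enough $\varepsilon$, with high probability, the constant learning rate $(2+\varepsilon)/\lambda_0$ gives $1/2-C\varepsilon\le p_t\le1/2-c\varepsilon$ for all large $t$.*

Some comments are in order.

- There is no ceiling on the normalized learning rate $\eta\lambda_0$. With warm-up it can exceed both the value $4$ in [4] and the empirical value of about $12$ for constant rates in [3]. The parameters are chosen in order: first the data and $\eta$, then $\varepsilon$, then $n$.
- Theorem 2(a) applies to unseen inputs, so the activation map also becomes sparser on test images.
- The flow (7) does not involve the labels. At large width, the features that these catapults learn are determined by the inputs alone.
- The instability acts only along the top eigenvector of the NTK. By Theorem 2(c) it nevertheless ends up equalizing the whole spectrum, so the condition number tends to one.
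- The weight norm decreases along the flow. Sparsity therefore does not require the growth of the norm that accompanies it in the experiments of [4] at $\eta\lambda_0\gtrsim4$.

### 3.3 Sketch of a Proof

Under (A) the NTK has positive entries, so its top eigenvector is positive. Near the stability threshold the residual aligns with this eigenvector and changes sign at every step.

Consider the idealized case where two consecutive steps use $r$ and $-r$, with all $r_\alpha>0$. If they send $u\to u'\to u''$, then (3) gives exactly

$$u''-u=-\phi_r(u)\,a_r(u')-|v|\sum_{\alpha\in P(u)\triangle P(u')}r_\alpha x_\alpha.\tag{8}$$

Both terms are non-positive combinations of the inputs, whatever the sign of $v$. So no pre-activation can go up. The first term is quadratic in $r$ and produces the flow (7). The second is linear in $r$ and acts whenever the neuron crosses a kink.

The second term is too large to be treated as a Taylor remainder, so we use its sign. Each crossing pushes the neuron toward the inactive side by an amount comparable to the width of its oscillation. This limits the total effect of all its crossings. It also prevents the neuron from regaining an input that it has lost.

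These two facts give a one-sided bound on $\lambda_t$, from which we show that the oscillation in each catapult has amplitude $O(\varepsilon)$. The remaining error terms are odd in $v$ and nearly cancel in the average over neurons. A Grönwall argument then controls the whole sequence of catapults.

Appendix A constructs the flow and proves Theorem 2. Appendices B–D prove Theorems 1 and 3.

## 4. Example

Take two unit inputs at an angle $\vartheta\in(0,\pi/2)$. By symmetry and uniqueness, $e=(1,1)/\sqrt2$ at all times.

Let $\xi$ be the component of $U$ along the bisector of the inputs, and $\zeta$ the perpendicular component in their plane. A neuron is active on both inputs when $|\zeta|<\xi\cot(\vartheta/2)$. In that region (7) reads $\dot\xi=-(1+\cos\vartheta)\xi$ and $\dot\zeta=0$. Once the neuron leaves the region, it stays active on one input forever. A fraction $(\pi+\vartheta)/2\pi$ of the neurons is active on at least one input, so

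$$p(\eta)=\frac{\pi+\vartheta}{4\pi}+\frac1{2\pi}\arctan\Big(e^{-(1+\cos\vartheta)\tau(\eta)}\cot\frac\vartheta2\Big).$$

By Appendix A.3, $\Lambda(\tau)$ is of order $e^{-\tau}$ here. The density therefore approaches its limit as the power law $\eta^{-(1+\cos\vartheta)}$.

## 5. Conclusions

We have shown that a wide two-layer ReLU net on positively correlated data can be trained to zero loss at any learning rate by a sequence of catapults, and we have identified the representation that it learns. Raising the learning rate removes inputs from the pattern of each live neuron until only one is left.

Three questions are not settled here. First, we do not treat a single large catapult, such as a constant rate with $4\le\eta\lambda_0\lesssim12$. Second, the dataset is fixed while the width grows, and our constants are not explicit in $D$. Third, we prove nothing about the test loss. The test predictions depend on the weights at a finer scale than Theorem 1 resolves, so the conjecture of [4] that sparsity explains good generalization is not addressed.

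## References

[1] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. arXiv:1806.07572.

[2] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. arXiv:1810.02054.

[3] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.

[4] D. Meltzer, M. Chen, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737.

[5] L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.

[6] B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.

[7] Q. Nguyen, R. Yadav, P. Mody, M. Schmidt. A minimal ReLU classifier on non-linearly separable data: convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007.

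[8] L. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506.

[9] L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Catapults in SGD: spikes in the training loss and their impact on generalization through feature learning. arXiv:2306.04815.

[10] J. Gilmer et al. A loss curvature perspective on training instability in deep learning. arXiv:2110.04369.

[11] D. Kalra, M. Barkeshli. Why warmup the learning rate? Underlying mechanisms and improvements. arXiv:2406.09405.

[12] V. Roulet et al. Stepping on the edge: curvature aware learning rate tuners. arXiv:2407.06183.

[13] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065.

[14] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745.

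[15] A. Damian, E. Nichani, J. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. arXiv:2209.15594.

[16] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206.

[17] M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. arXiv:2210.05337.

[18] Z. Li et al. The lazy neuron phenomenon: on emergence of activation sparsity in transformers. arXiv:2210.06313.

[19] M. Haas, S. Bordt, U. von Luxburg, L. C. Vankadara. On the surprising effectiveness of large learning rates under standard width scaling. arXiv:2505.22491.

[20] K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via the "edge of stability". arXiv:2212.07469.

[21] M. Andriushchenko, D. Bahri, H. Mobahi, N. Flammarion. Sharpness-aware minimization leads to low-rank features. arXiv:2305.16292.

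[22] G. Birkhoff. Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85 (1957), 219–227.

## Appendix A. The Limiting Flow

In A.1 and A.2 we work on a fixed interval $[0,T]$, and constants may depend on $T$.

### A.1 A Single Neuron

A *control* is a continuous path $e(\tau)$ of unit vectors with positive entries. We first study (7) with a prescribed control. Writing $h_\alpha=x_\alpha^TU$, we have

$$\dot h_\alpha=-\phi_e(U)\sum_{\beta\in P(U)}G_{\alpha\beta}e_\beta\le0.\tag{9}$$

For a fixed pattern the equation is linear. We obtain a solution by solving it until an active $h_\alpha$ reaches zero, and then continuing with the smaller pattern.

The norms $|U|$ and $|V|$ do not increase, and $|\dot\Theta|\le C\rho$, where $\rho=|\Theta(0)|$. Both $U$ and $V/V(0)\in[e^{-CT},1]$ depend only on $U(0)$. By (9), a positive value of $\max_\alpha h_\alpha$ decays at most exponentially, so a non-empty pattern never becomes empty. While $\alpha\in P(U)$,

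$$\frac{d}{d\tau}\log h_\alpha\le-G_{\alpha\alpha}e_\alpha^2,\qquad\frac d{d\tau}\log|V|\le-G_{\alpha\alpha}e_\alpha^2,\tag{10}$$

with equality if $P(U)=\{\alpha\}$.

Since $\phi_e$ is convex and non-negative, $\phi_ea_e$ is a subgradient of the convex function $\phi_e^2/2$. Subgradients are monotone, so every absolutely continuous path $u(\tau)$ obeys

$$|u(\tau)-U(\tau)|\le|u(0)-U(0)|+\int_0^\tau|\dot u+\phi_e(u)a_e(u)|.\tag{11}$$

In particular the solution is unique, and the map $\Phi:U(0)\mapsto U(\tau)$ is 1-Lipschitz.

**Lemma 4.** *Let $\tau\le T$.*

*(i) For each open ball $O$, $\mathbb P(U(\tau)\in O)$ has a positive lower bound that is independent of $\tau$ and of the control.*

*(ii) Suppose the entries of the control are at least $c_*$. Then $U(\tau)$ has a density. With $C$ depending also on $c_*$, every unit vector $x$ and every $s>0$ satisfy*

$$\mathbb E\big[(1+\rho^2)\,\mathbb 1_{|x^TU(\tau)|\le s\rho}\big]\le Cs.\tag{12}$$

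*Proof.* For $0<\delta\le1$, replace $\sigma$ by $\sigma_\delta(h)=\delta\log(1+e^{h/\delta})$ in $\phi_e$, and call the result $\phi^\delta$. Let $\Phi_\delta$ be the time-$\tau$ map of the gradient flow of $(\phi^\delta)^2/2$. It is a diffeomorphism with $|\Phi_\delta^{\pm1}(u)|\le C(1+|u|)$.

By convexity, the squared distance between the two flows grows at a rate of at most $2\sup|(\phi^\delta)^2-\phi_e^2|$, where the supremum is over a ball containing both trajectories. Hence $\Phi_\delta\to\Phi$ locally uniformly as $\delta\to0$. Taking a limit point of $\Phi_\delta^{-1}(u)$ shows that every $u$ has a preimage under $\Phi$ of norm at most $C(1+|u|)$. Since $\Phi$ is 1-Lipschitz, (i) follows.

For (ii), Liouville's formula along the smoothed flow gives

$$-\log\det\nabla\Phi_\delta=\int_0^\tau\Big(|\nabla\phi^\delta|^2+\phi^\delta\sum_\alpha e_\alpha G_{\alpha\alpha}\sigma_\delta''(h_\alpha)\Big).$$

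The first term of the integrand is bounded. For the second there are two cases.

- If all $h_\beta\le0$, then $\phi^\delta\le C\delta$ and $\sigma_\delta''\le1/(4\delta)$, so the term is bounded.
- Otherwise $\sigma_\delta'(h_\beta)\ge1/2$ for some $\beta$, so $-\dot h_\alpha\ge c\phi^\delta$ for every $\alpha$. The term is then at most $-C\sum_\alpha\frac d{d\tau}\sigma_\delta'(h_\alpha)$.

Each $\sigma_\delta'(h_\alpha)$ is decreasing in time and lies in $[0,1]$, so the whole integral is at most $C$. Thus $\det\nabla\Phi_\delta\ge c$. Fatou's lemma gives $\mathrm{vol}(\Phi^{-1}O)\le C\,\mathrm{vol}(O)$ for open sets $O$, and hence for Borel sets.

In the shell $k-1\le\rho<k$, the event in (12) therefore has volume at most $Csk^{d+1}$. Summing against the Gaussian density proves (12). ∎

### A.2 Existence and Uniqueness

For a control $e$, let $\mathcal H^e(\tau)=\mathbb EK(\Theta(\tau))$. Applying Lemma 4(i) to a small ball around $u=x_1$ shows that all entries of $\mathcal H^e$ are at least $c$.

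The functions $u\mapsto\sigma(x_\alpha^Tu)$ are linearly independent, because their kinks lie on distinct hyperplanes (compare [2]). So there are $D$ points at which their values form an invertible matrix. Applying Lemma 4(i) to small balls around these points gives $\lambda_{\min}(\mathcal H^e)\ge c$.

Thus, for every control, $\mathcal H^e(\tau)$ lies in one fixed compact set of positive definite matrices with positive entries. By the Perron–Frobenius theorem and compactness, the top eigenvalue has a uniform spectral gap on this set. The top eigenvector is a Lipschitz function of the matrix, and its entries are at least some $c_*>0$.

Now restrict to controls with entries at least $c_*$. By (12), $\mathcal H^e$ is Lipschitz in $\tau$. For two such controls put $J(\tau)=\int_0^\tau|e-e'|$. Then (11) gives $|U-U'|\le C\rho J$. By (12), $\mathbb E[\rho^2\mathbb 1_{P(U)\ne P(U')}]\le CJ$. Integrating the equation for $V$ gives $\mathbb E[\rho|V-V'|]\le CJ$. Therefore

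$$\|\mathcal H^e(\tau)-\mathcal H^{e'}(\tau)\|\le CJ(\tau).$$

By Picard iteration, the map sending $e$ to the top eigenvector of $\mathcal H^e$ has a unique fixed point. As $T$ was arbitrary, (7) has a unique global solution, and $e(\tau)$ is locally Lipschitz.

By (10), $\mathcal H(\tau')\le e^{-c(\tau'-\tau)}\mathcal H(\tau)$ entrywise for $\tau\le\tau'\le T$. Hence

$$c(\tau'-\tau)\le\Lambda(\tau)-\Lambda(\tau')\le C(\tau'-\tau).\tag{13}$$

Finally, (4) and (7) give $\frac d{d\tau}\mathbb E|\Theta|^2=-2\Lambda$. So $\Lambda$ is integrable on $[0,\infty)$ and tends to zero.

### A.3 Proof of Theorem 2

**Part (a).** Monotonicity follows as in (9), and $p(x;\eta_c)=1/2$ by symmetry.

For strictness, fix $\tau<\tau'$ and an input $x_\beta$ that is not parallel to $x$. A neuron with $h_\beta(\tau)>1$ has $\phi_e\ge c$ on $[\tau,\tau']$. So $x^TU$ falls by at least some fixed $\delta>0$ over this interval. The open set $\{u:x_\beta^Tu>1,\ 0<x^Tu<\delta\}$ is non-empty. By Lemma 4(i), $U(\tau)$ lies in it with positive probability. All of these neurons switch off on $x$ by time $\tau'$.

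**Part (b).** From here to the end of this appendix, constants do not depend on $\tau$. Put $R_\alpha(\tau)=G_{\alpha\alpha}\int_0^\tau e_\alpha^2$.

If $x_\alpha$ is extreme, Farkas' lemma gives a $u$ with $P(u)=\{\alpha\}$. Subtracting a small multiple of $x_1$ shows that an open set of $u$ has this pattern. The equality case of (10) then gives

$$\Lambda\ge\mathcal H_{\alpha\alpha}\ge ce^{-2R_\alpha},$$

so $R_\alpha\to\infty$. By (10), $\sigma(h_\alpha)\to0$ for every neuron and every extreme $x_\alpha$. The inputs generate a pointed cone, so each is a non-negative combination of extreme ones. Hence $\sigma(h_\alpha)\to0$ for all $\alpha$.

The pattern of a neuron only shrinks, so it equals some fixed set $S$ from some integer time $\tau_*$ onward. Since $U(\tau_*)$ has a density, it suffices to show that for $|S|\ge2$ this happens only for a null set of values of $U(\tau_*)$. We use a cone argument in the spirit of [22].

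Let $W$ be the span of $\{x_\alpha\}_{\alpha\in S}$, so $\dim W\geq2$, and let $a(\tau)=\sum_{\alpha\in S}e_\alpha x_\alpha$. The projection of such a neuron to $W$ solves the linear equation $\dot\xi=-aa^T\xi$. It tends to zero and stays in the pointed cone

$$\mathcal C=\{\xi\in W:x_\alpha^T\xi\ge0\text{ for all }\alpha\in S\}.$$

Identify solutions on $[\tau_*,\infty)$ with their values at $\tau_*$. Let $\mathcal K$ be the convex cone of solutions that stay in $\mathcal C$ and tend to zero. We show that $\mathcal K$ has empty interior, and so is null.

Suppose $\xi$ is an interior point. Then all solutions tend to zero, so $\mathcal K$ is closed. Since it is pointed and $\dim W\ge2$, it has a boundary point $\zeta\ne0$. We need two estimates.

- Any $\psi\in\mathcal K$ satisfies $\psi(\tau)=\int_\tau^\infty(a^T\psi)a$, which is a non-negative combination of inputs. By (A), $x_\alpha^T\psi(\tau)\ge c|\psi(\tau)|$ for all $\alpha\in S$.
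- For every solution $\psi$ with $\psi(\tau_*)$ small enough, $\xi\pm\psi\in\mathcal K$, so $|x_\alpha^T\psi(\tau)|\le x_\alpha^T\xi(\tau)$ for $\alpha\in S$. Hence $|\psi(\tau)|\le C_\xi|\psi(\tau_*)|\,|\xi(\tau)|$ for all solutions.

If $|\zeta(\tau)|/|\xi(\tau)|$ were bounded below by a positive constant, these estimates would make $\zeta$ an interior point. So this ratio gets arbitrarily small. By the first estimate, for each $\delta>0$ there is then a time at which $\delta\xi-\zeta\in\mathcal C$.

The cone $\mathcal C$ is invariant backward in time, because the backward equation for $(h_\alpha)_{\alpha\in S}$ has non-negative coefficients. Thus $\delta\xi(\tau_*)-\zeta(\tau_*)\in\mathcal C$. Letting $\delta\to0$ gives $\pm\zeta(\tau_*)\in\mathcal C$, which contradicts $\zeta\ne0$.

Non-empty patterns stay non-empty, and neurons with empty patterns do not move. Dominated convergence now gives the limit of $p(\eta)$. It is strictly below $1/D$ because every $u$ near $-x_1$ has an empty pattern.

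**Part (c).** By (10), $e^{2R_\alpha}\mathcal H_{\alpha\alpha}$ is non-increasing, and we showed above that it is bounded away from zero. So $\mathcal H_{\alpha\alpha}=(1+o(1))e^{-Y_\alpha}$, where $Y_\alpha$ is $2R_\alpha$ plus a constant. For $\alpha\ne\beta$, (10) and part (b) give

$$\mathcal H_{\alpha\beta}\le Ce^{-R_\alpha-R_\beta}\,\mathbb E[\rho^2\mathbb 1_{\alpha,\beta\in P(U)}]=o(\Lambda).$$

The eigenvalue equation then gives $(\Lambda-\mathcal H_{\alpha\alpha})e_\alpha=o(\Lambda)$.

Let $\bar Y$ be the mean of the $Y_\alpha$ with weights proportional to $1/G_{\alpha\alpha}$. Since $|e|=1$, it grows at the constant rate $k=2/\sum_\alpha(1/G_{\alpha\alpha})$.

Fix $\delta>0$. At times when $Y_\alpha\ge\bar Y+\delta$, we have $\mathcal H_{\alpha\alpha}\le(e^{-\delta}+o(1))\Lambda$, and therefore $e_\alpha=o(1)$. At all sufficiently late such times, $Y_\alpha-\bar Y$ decreases at a rate of at least $k/2$. Hence $\limsup(Y_\alpha-\bar Y)\le0$ for every $\alpha$.

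These differences have weighted mean zero, so they all tend to zero. Thus $\mathcal H/\Lambda\to\mathbb I$. ∎

## Appendix B. Early Time Dynamics

We now turn to gradient descent. Set $T=\tau(\bar\eta)+2$, take $\varepsilon$ small, and consider any $\varepsilon$-gentle run with $\eta_t\le\bar\eta$. Define

$$A_t=|f_t|,\qquad\mu_t=\eta_t\lambda_t-2,\qquad\chi_t=\mathbb 1_{P_{t+1}\ne P_t},\qquad F_t=\langle\rho|v_t|\chi_t\rangle.$$

Thus $L_t=nA_t^2/2$. We say that a neuron *flips* at step $t$ if $\chi_t=1$.

### B.1 The Residual Update

By (3),

$$\sigma(x_\alpha^Tu_{t+1})-\sigma(x_\alpha^Tu_t)=-\varsigma_\alpha v_t\,x_\alpha^Ta_{r_t}(u_t)$$

for some slopes $\varsigma_\alpha\in[0,1]$. We can take $\varsigma_\alpha=\mathbb 1_{\alpha\in P_t}$ if the neuron does not flip. Substituting into (1) gives the exact identity

$$f_{t+1,\alpha}=f_{t,\alpha}-(H_tr_t)_\alpha+\Big\langle\big[\varsigma_\alpha v_t\phi_{r_t}(u_t)-(\varsigma_\alpha-\mathbb 1_{\alpha\in P_t})v_t^2\big]\,x_\alpha^Ta_{r_t}(u_t)\Big\rangle.\tag{14}$$

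As long as $|\theta_t|\le4\rho$ for all neurons and $\langle\rho^2\rangle\le C$, the last term is $O(A_t^2+A_tF_t)$.

### B.2 Concentration

Call neuron $i$ *$s$-near a kink at time $\tau$* if $\min_\alpha|x_\alpha^TU_i(\tau)|\le s\rho_i$.

Let $\mathcal Q$ be the finite-dimensional space of functions $g(\theta)$ that, for each pattern, equal a quadratic form plus a constant. We only use elements of $\mathcal Q$ whose coefficients are bounded by $C$. For $|\theta|,|\theta'|\le4\rho$, such a $g$ satisfies $|g(\theta)-g(\theta')|\le C\rho|\theta-\theta'|$ if the patterns agree. It always satisfies $|g(\theta)-g(\theta')|\le C(1+\rho^2)$.

With high probability $\langle\rho^2\rangle\le C$, and for all $\tau\le T$, all $s\ge0$ and all such $g$,

$$\big\langle(1+\rho^2)\,\mathbb 1(s\text{-near a kink at time }\tau)\big\rangle\le C(s+\varepsilon),\tag{15}$$

$$\big|\langle g(\Theta(\tau))\rangle-\mathbb Eg(\Theta(\tau))\big|\le C\varepsilon.\tag{16}$$

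To see this, note that the $\Theta_i$ are independent. Apply (12) and the law of large numbers to a basis of $\mathcal Q$ and to a grid of mesh $\varepsilon$ in $(\tau,s)\in[0,T]\times[0,1]$. Then extend to all $\tau$ using $|\dot\Theta|\le C\rho$. For $s$ of order one or larger, (15) is trivial.

### B.3 Alignment

**Lemma 5.** *Let $t_0=\lceil\log\log n\rceil$. With high probability, for all $t\le t_0$,*

$$A_t\le n^{-1/3},\qquad|\theta_t-\theta_0|\le n^{-1/3}\rho,\qquad H_t=\mathcal H(0)+O(n^{-1/4}).$$

*Moreover $A_{t_0}\ge1/n$, and $f_{t_0}/A_{t_0}$ is within $\varepsilon$ of $\pm e(0)$.*

*Proof.* By the central limit theorem, $\sqrt nf_0$ converges to a non-degenerate Gaussian. So with high probability

$$n^{-1/2}/t_0\le A_0\le n^{-1/2}t_0,\qquad|e(0)^Tf_0|\ge A_0/t_0.$$

By (3), (14) and induction, $A_{t+1}\le CA_t$ and $|\theta_{t+1}-\theta_t|\le C\rho A_t$ for $t\le t_0$. Since $C^{t_0}$ is at most a power of $\log n$, the first two bounds follow.

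Only neurons that are $Cn^{-1/3}$-near a kink at time $0$ can flip during these steps. By (12) and Markov's inequality, with high probability they contribute at most $n^{-1/4}$ to $\langle\rho^2\rangle$. Also $H_0=\mathcal H(0)+O(n^{-1/4})$ with high probability. This gives the bound on $H_t$, and $F_t\le Cn^{-1/4}$.

By (5), $|\eta_t\Lambda(0)-2|\le2\varepsilon$ for $t\le t_0$. By (14),

$$f_{t_0}=\prod_{t<t_0}\big(\mathbb I-\eta_t\mathcal H(0)\big)f_0+O(n^{-1/5}A_0).$$

The product multiplies the component along $e(0)$ by at least $(1-2\varepsilon)^{t_0}$ in absolute value. It multiplies the norm of the orthogonal component by at most $(1-c)^{t_0}$. For $2\varepsilon<c$ the last two claims follow. ∎

From now on we work on the events of B.2 and B.3. They depend only on the initialization.

## Appendix C. Derivations for a Single Catapult

### C.1 The Induction Hypothesis

For $t\ge t_0$ define a clock and two measures of error:

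$$\tau_t=\frac12\sum_{k=t_0}^{t-1}\eta_k^2A_k^2,\qquad\omega_t=\min_\pm\big|\pm f_t/A_t-e(\tau_t)\big|,$$

$$\kappa_t=\varepsilon+\max_{t_0\le k\le t}\Big(A_k+\max_i\frac{|u_{i,k}-U_i(\tau_k)|}{\rho_i}+\big\langle\rho\,|v_k-V(\tau_k)|\big\rangle\Big).$$

Let $s(t)$ be the last step in $(t_0,t]$ at which the learning rate changed, or $t_0$ if there is none. By (5) and Lemma 5, $A_{s(t)}\le2\varepsilon$ and $|\mu_{s(t)}|\le2\varepsilon$.

Call $t$ *good* if $f_t\neq0$ and

$$\max\{\kappa_t,\ \omega_t,\ \tau_t-\tau_{s(t)}\}\le\sqrt\varepsilon,\qquad\tau_t\le T-1,\qquad|v_{i,t}|\le2\rho_i\ \text{ for all }i.\tag{17}$$

The step $t_0$ is good. **We assume that $t_0,\dots,N-1$ are good**, and we show in Appendix D.1 that $N$ is good.

For $t_0\le t<N$, equations (3) and (14) give $|\theta_{t+1}-\theta_t|\le C\rho A_t$, $A_{t+1}\le CA_t$ and $\kappa_{t+1}\le C\kappa_t$. So for all $t\le N$ we have $\kappa_t\le C\sqrt\varepsilon$, $\tau_t\le T$ and $|\theta_t|\le4\rho$.

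The patterns of $u_t$ and $U(\tau_t)$ can differ only for neurons that are $C\kappa_t$-near a kink at time $\tau_t$. Therefore (15) and (16) give, for $t\le N$,

$$\langle g(\theta_t)\rangle=\mathbb Eg(\Theta(\tau_t))+O(\kappa_t),\qquad g\in\mathcal Q.\tag{18}$$

The expectation vanishes if $g$ is odd in $v$.

In particular $H_t=\mathcal H(\tau_t)+O(\kappa_t)$, so $H_t$ inherits the spectral bounds of A.2. Also $\eta_t\ge c$. Comparing $\lambda_t$ with $\lambda_{s(t)}$ gives

$$|\mu_t|\le C(\kappa_t+\tau_t-\tau_{s(t)}).\tag{19}$$

For $t<N$, a neuron that flips at step $t$ is $C\kappa_t$-near a kink at time $\tau_t$, so $F_t\le C\kappa_t$.

### C.2 One Step

Define

$$q_t=H_t^{-1}f_t,\qquad b_t=A_t(\kappa_tA_t+F_t).$$

The number $b_t$ will bound the error made in step $t$. Note that $A_t^3\le b_t\le C\kappa_tA_t$.

**Lemma 6.** *For $t_0\le t<N$,*

$$f_{t+1}=f_t-H_tr_t+O(b_t),\qquad q_{t+1}=q_t-r_t+O(b_t).\tag{20}$$

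*Proof.* In (14), replacing $\varsigma_\alpha$ by $\mathbb 1_{\alpha\in P_t}$ costs $O(A_tF_t)$. What remains of the last term is a quadratic form in $r_t$. Its coefficients are multiples of the averages of the functions $v\,\sigma(x_\beta^Tu)\mathbb 1_{\alpha,\gamma\in P(u)}$. These lie in $\mathcal Q$ and are odd in $v$, so their averages are $O(\kappa_t)$ by (18). This proves the first formula.

Next expand $K(\theta_{t+1})-K(\theta_t)$ with the pattern held fixed. The term linear in $r_t$ is a combination of the same odd functions. The remainder, including the effect of a flip, is $O(\rho^2A_t^2+\rho|v_t|\chi_t)$. Thus $\|H_{t+1}-H_t\|\le C(\kappa_tA_t+F_t)$. The second formula now follows from

$$q_{t+1}-q_t=H_t^{-1}(f_{t+1}-f_t)+(H_{t+1}^{-1}-H_t^{-1})f_{t+1}.\qquad∎$$

Put $\nu_t=\kappa_t+\omega_t+|\mu_t|$, which is at most $C\sqrt\varepsilon$ for $t<N$. If the learning rate changes at step $t+1$, then (5) gives $\eta_{t+1}=\eta_t+O(\nu_t)$. Hence (20) yields

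$$\begin{aligned}r_t&=\pm\eta_tA_t\,e(\tau_t)+O(\nu_tA_t),\\ r_{t+1}&=-r_t+O(\nu_tA_t),\\ q_{t+1}&=-\tfrac12r_t+O(\nu_tA_t).\end{aligned}\tag{21}$$

So all entries of $r_t$ have one sign, and all entries of $r_{t+1}$ and $q_{t+1}$ have the opposite sign. Every one of these entries has absolute value between $cA_t$ and $CA_t$. By (A), the pre-activations of a given neuron therefore all move in the same direction in each step.

### C.3 The Ratchet

**Lemma 7.** *For every neuron and all $t_0\le s\le t<N$,*

$$P_t\cap P_{t+1}\subseteq P_s.\tag{22}$$

*Proof.* It suffices to show that if $\alpha\notin P_k$ and $\alpha\in P_{k+1}$, with $k$ good, then $\alpha\notin P_{k+2}$.

The pre-activation on $x_\alpha$ rose in step $k$, so $v_k$ and $r_k$ have opposite signs. This has two consequences. First, $P_{k+1}\supseteq P_k\cup\{\alpha\}$. Second, $v_{k+1}=v_k-\phi_{r_k}(u_k)$ has the sign of $v_k$, and $|v_{k+1}|\ge|v_k|$. Step $k+1$ therefore lowers the pre-activations, and by (21),

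$$\begin{aligned}x_\alpha^T(u_{k+2}-u_k)&\le|v_k|\Big(\sum_{\beta\in P_k}G_{\alpha\beta}\big(|r_{k,\beta}|-|r_{k+1,\beta}|\big)-G_{\alpha\alpha}|r_{k+1,\alpha}|\Big)\\&\le|v_k|A_k(C\sqrt\varepsilon-c)<0.\qquad∎\end{aligned}$$

To separate the drift from the oscillation, define the *center* $\bar\theta_t=(\bar u_t,\bar v_t)$ of a neuron by

$$\bar u_t=u_t-v_ta_{q_t}(u_t),\qquad\bar v_t=v_t-\phi_{q_t}(u_t).$$

Then $|\bar\theta_t-\theta_t|\le C\rho A_t$. Fix $t<N$ and write $q=q_{t+1}$. By (3) and (20),

$$\begin{aligned}\bar u_{t+1}-\bar u_t&=\phi_{r_t}(u_t)\,a_q(u_{t+1})-v_t\big[a_q(u_{t+1})-a_q(u_t)\big]+O(\rho b_t),\\ \bar v_{t+1}-\bar v_t&=-\big[\phi_q(u_{t+1})-\phi_q(u_t)\big]+O(\rho b_t).\end{aligned}$$

Let $\tilde r$ and $\tilde q$ be the vectors of absolute values of the entries of $r_t$ and $q$. If $v_tq<0$ the pattern can only shrink in this step, and if $v_tq>0$ it can only grow. In both cases we obtain the analog of (8):

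$$\bar u_{t+1}-\bar u_t=-\phi_{\tilde r}(u_t)\,a_{\tilde q}(u_{t+1})-|v_t|\sum_{\alpha\in P_t\triangle P_{t+1}}\tilde q_\alpha x_\alpha+O(\rho b_t).\tag{23}$$

Using the slopes of B.1 and $A_t^3\le b_t$, we also obtain

$$\bar v_{t+1}=(1-\ell_t)\bar v_t+O(\rho b_t),\qquad\ell_t=\sum_\alpha\varsigma_\alpha\tilde q_\alpha\,x_\alpha^Ta_{\tilde r}(u_t)\in[0,CA_t^2].\tag{24}$$

Let $\mathbf 1$ be the all-ones vector and put $\delta_t=A_t^2\phi_{\mathbf 1}(u_t)+A_t|v_t|\chi_t$. Then (23) and (A) give, for every $\alpha$,

$$x_\alpha^T(\bar u_{t+1}-\bar u_t)\le-c\delta_t+C\rho b_t,\qquad|\bar u_{t+1}-\bar u_t|\le C(\delta_t+\rho b_t).\tag{25}$$

This includes the case $P_{t+1}=\emptyset$. There the first term of (23) vanishes, but $\phi_{\mathbf 1}(u_t)\le C\rho A_t$, so the first term of $\delta_t$ is itself $O(\rho b_t)$.

### C.4 Counting Kink Crossings

For an interval of steps $I=[s,t)\subseteq[t_0,N)$, write

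$$M_I=\max_{k\in I}A_k,\qquad\Delta_I=\tau_t-\tau_s,\qquad B_I=\sum_{k\in I}b_k.$$

Call step $k$ *marginal* for a neuron if $|x_\alpha^T\bar u_k|\le C_0\rho A_k$ for some $\alpha$. We fix $C_0$ so large that, in every other step, $u_k$, $u_{k+1}$ and the segment from $\bar u_k$ to $\bar u_{k+1}$ share one pattern. In particular, flips occur only in marginal steps.

**Lemma 8.** *Every neuron satisfies*

$$\sum_{k\in I\text{ marginal}}\delta_k\le C\rho\,(M_I+B_I).\tag{26}$$

*If $\Delta_I\le2\sqrt\varepsilon$, then*

$$B_I\le C(\kappa_t+\Delta_I)(M_I+\Delta_I).\tag{27}$$

*Proof.* Fix $\alpha$, and let $k_1\le k_2$ be the first and last steps in $I$ that are marginal because of $\alpha$. Summing (25) gives

$$c\sum_{k_1\le k<k_2}\delta_k\le2C_0\rho M_I+C\rho B_I.$$

Also $\delta_{k_2}\le C\rho M_I$. Summing over $\alpha$ proves (26).

A neuron that flips during $I$ is $C(\kappa_t+\Delta_I)$-near a kink at time $\tau_s$. Multiply (26) by $\rho$, average over these neurons, and use (15). This gives

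$$\sum_{k\in I}A_kF_k\le C(\kappa_t+\Delta_I)(M_I+B_I).$$

The other part of $B_I$ is $\sum_{k\in I}\kappa_kA_k^2\le C\kappa_t\Delta_I$. Since $\kappa_t+\Delta_I\le C\sqrt\varepsilon$, the term containing $B_I$ on the right can be absorbed into the left. This proves (27). ∎

### C.5 The Size of a Catapult

**Lemma 9.** *For $t_0\le t\le N$, we have $A_t\le C\varepsilon$ and $\tau_t-\tau_{s(t)}\le C\varepsilon$.*

*Proof.* The case $t=t_0$ is clear. Otherwise let $s=s(t-1)$ and $I=[s,t)$, so that the learning rate is constant on $I$. By (17), $\Delta_I\le2\sqrt\varepsilon$. Then (27) gives $B_I\le C\varepsilon$.

We first show that, for $k\in I$,

$$\lambda_k\le\lambda_s-c(\tau_k-\tau_s)+C\varepsilon+CF_k.\tag{28}$$

Let $w$ be the positive unit top eigenvector of $H_k$. Its entries are at least $c$. For each neuron put $m=|a_w(u_s)|^2$ and $Q(u,v)=\phi_w(u)^2+mv^2$.

If the neuron does not flip at step $k$, then $P_k\subseteq P_s$ by (22), so $|a_w(u_k)|^2\le m$ by (A). Therefore (4) gives

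$$\lambda_k\le\langle Q(\theta_k)\rangle+CF_k,\qquad\langle Q(\theta_s)\rangle=w^TH_sw\le\lambda_s.$$

Call a neuron *exceptional* if it is $C_1\sqrt\varepsilon$-near a kink at time $\tau_s$. For $C_1$ large enough, every other neuron has the same pattern at all the points $u_j,\bar u_j$ with $s\le j\le t$. By (15), exceptional neurons contribute $O(\sqrt\varepsilon)$ to $\langle\rho^2\rangle$.

For a non-exceptional neuron and $j\in\{s,k\}$,

$$Q(\theta_j)-Q(\bar\theta_j)=2v_j\big[\phi_w\,a_w^Ta_{q_j}+|a_w|^2\phi_{q_j}\big](u_j)+O(\rho^2A_j^2).$$

For an exceptional neuron the same formula holds with error $O(\rho^2A_j)$. The main term is $A_j$ times an element of $\mathcal Q$ that is odd in $v$. By (17) and (18), we conclude that $\langle Q(\theta_j)\rangle=\langle Q(\bar\theta_j)\rangle+O(\varepsilon)$.

It remains to compare the centers. By (24), (25) and $B_I\le C\varepsilon$, every neuron has

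$$\phi_w(\bar u_k)\le\phi_w(\bar u_s)+C\rho\varepsilon,\qquad|\bar v_k|\le|\bar v_s|\prod_{s\le j<k}(1-\ell_j)+C\rho\varepsilon.$$

Consider the non-exceptional neurons with $1\in P_s$. They have $m\ge c$ and $\ell_j\ge cA_j^2$. By (18), their contribution to $\langle\bar v_s^2\rangle$ is at least

$$\mathbb E\big[V(\tau_s)^2\mathbb 1_{1\in P(U(\tau_s))}\big]-C\sqrt\varepsilon\ge c.$$

Thus $\langle Q(\bar\theta_k)\rangle\le\langle Q(\bar\theta_s)\rangle-c(\tau_k-\tau_s)+C\varepsilon$, which proves (28).

We now bound the amplitude. Since $|\mu_k|\le C\sqrt\varepsilon$ and $\eta_k\lambda_{\min}(H_k)\ge c$, we have $\|\mathbb I-\eta_kH_k\|=1+\mu_k$. Combining (20) and (28) with $\mu_s\le2\varepsilon$ and $A_kF_k\le b_k$ gives

$$A_{k+1}\le\big(1+C\varepsilon-c(\tau_k-\tau_s)\big)A_k+Cb_k.$$

Let $M=\max_{s\le k\le t}A_k$. Square the last inequality, and use $(\tau_k-\tau_s)^2\le\varepsilon$ and $\tau_{k+1}-\tau_k=\eta_k^2A_k^2/2\le C\varepsilon$. The result is

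$$A_{k+1}^2-A_k^2\le\int_{\tau_k}^{\tau_{k+1}}\big(C\varepsilon-c(\tau-\tau_s)\big)\,d\tau+CMb_k.$$

Summing, we find for all $j\in[s,t]$ that

$$A_j^2+c(\tau_j-\tau_s)^2\le4\varepsilon^2+C\varepsilon\Delta_I+C\varepsilon M.$$

Hence $M^2+\Delta_I^2\le C\varepsilon(\varepsilon+M+\Delta_I)$, and so $M+\Delta_I\le C\varepsilon$. ∎

## Appendix D. Multiple Catapults

### D.1 Proof of Theorem 1

We now add up the errors of all the catapults before step $N$. Write $B_t=B_{[t_0,t)}$.

**Direction of the residual.** By Lemma 9 and (19), $|\mu_t|\le C\kappa_t$. So for $t<N$, (20) becomes

$$f_{t+1}=\big(\mathbb I-2\mathcal H(\tau_t)/\Lambda(\tau_t)\big)f_t+O(\kappa_tA_t).$$

This matrix sends $e(\tau_t)$ to $-e(\tau_t)$, and has norm at most $1-c$ on the orthogonal complement. Also $|e(\tau_{t+1})-e(\tau_t)|\le CA_t^2$. Hence $\omega_{t+1}\le(1-c)\omega_t+C\kappa_t$.

Since $\omega_{t_0}\le\varepsilon$ and $\kappa_t$ is non-decreasing, $\omega_t\le C\kappa_t$ for all $t\le N$. Thus (21) holds with $\nu_t\le C\kappa_t$.

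**First layer.** Let $\bar u(\tau)$ interpolate linearly between the points $\bar u(\tau_k)=\bar u_k$. Consider the integral of $|\dot{\bar u}+\phi_e(\bar u)a_e(\bar u)|$ over $[\tau_k,\tau_{k+1}]$.

In a non-marginal step, (21) and (23) give

$$\bar u_{k+1}-\bar u_k=-(\tau_{k+1}-\tau_k)\,\phi_{e(\tau_k)}(u_k)\,a_{e(\tau_k)}(u_k)+O(\rho b_k).$$

The pattern is constant along the segment, so the integral is $O(\rho b_k)$. In a marginal step the integral is $O(\delta_k+\rho b_k)$, by (25) and the definition of $\delta_k$.

Apply (26) to the whole interval $[t_0,t)$, where $M_I\le C\varepsilon$ by Lemma 9. Then (11) gives

$$|\bar u_t-U(\tau_t)|\le C\rho\,(\varepsilon+B_t).$$

**Second layer.** Write $V(\tau_{k+1})=(1-\ell_k')V(\tau_k)$, where $0\le\ell'_k\le CA_k^2$. Unless the neuron is $C\kappa_k$-near a kink at time $\tau_k$, both $\ell_k$ and $\ell_k'$ equal

$$(\tau_{k+1}-\tau_k)\,|a_{e(\tau_k)}(u_k)|^2+O(\kappa_kA_k^2).$$

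By (15), $\langle\rho^2|\ell_k-\ell_k'|\rangle\le C\kappa_kA_k^2\le Cb_k$. Summing (24) therefore gives

$$\langle\rho|\bar v_t-V(\tau_t)|\rangle\le C(\varepsilon+B_t),\qquad|v_t|\le\rho+C\rho(\varepsilon+B_t).$$

Together with Lemma 9, the bounds for the two layers show that

$$\kappa_t\le C(\varepsilon+B_t)\qquad\text{for }t\le N.\tag{29}$$

**Closing the induction.** Each step advances the clock by at most $C\varepsilon^2$. So we can choose $t_0<t_1<\dots<t_J=N$ such that each interval $[t_{j-1},t_j)$ has clock length at most $2\varepsilon$, and all but the last have clock length at least $\varepsilon$. Then $J\le T/\varepsilon+1$. By (27), (29) and Lemma 9,

$$B_{t_j}-B_{t_{j-1}}\le C\varepsilon\,(\varepsilon+B_{t_j}).$$

It follows that $\varepsilon+B_N\le\varepsilon(1-C\varepsilon)^{-J}\le C\varepsilon$.

Hence $\kappa_N$, $\omega_N$ and $|\mu_N|$ are all at most $C\varepsilon$, and $|v_N|\le2\rho$. By (18), $\Lambda(\tau_N)=2/\eta_N+O(\varepsilon)$. Then (13) gives

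$$\tau_N=\tau(\eta_N)+O(\varepsilon)\le T-1.$$

Also $f_N\ne0$ by (21). None of the constants depends on $N$, so for small $\varepsilon$ the step $N$ is good. By induction, all the estimates above hold for all $t\geq t_0$.

**Conclusion.** Part (c) is (22).

For $t\ge t_0$, part (b) follows from $\kappa_t\le C\varepsilon$, from $\tau_t=\tau(\eta_t)+O(\varepsilon)$, and from (12) and (18). For $t<t_0$ it follows from Lemma 5 together with (15) and (16). For an additional input $x$, apply the argument of B.2 to the hyperplane $x^Tu=0$ as well, and use the bound on $|u_t-U|$.

For part (a), Lemma 9 bounds the loss. The clock is bounded, so $\sum_tA_t^2<\infty$ and $L_t\to0$. The sums $\sum_tb_t$ and $\sum_t\ell_t$ are finite, and so is $\sum_t\delta_t$ by (26). By (24) and (25) the centers converge, and therefore so do the weights. ∎

### D.2 Growth above the Threshold

By (20) and the bounds just proved, $A_{t+1}=(1+O(\varepsilon))A_t$ for all $t\ge t_0$. Splitting an arbitrary interval $I$ as in D.1 and applying (27) to each piece gives

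$$B_I\le C\varepsilon\,(M_I+\Delta_I).\tag{30}$$

**Lemma 10.** *If $s\ge t_0$ and $\mu_k\ge\varepsilon/2$ for all $k\in[s,t)$, then $A_t\ge\frac12(1+\varepsilon/8)^{t-s}A_s$.*

*Proof.* The top eigenvector of $H_k$ makes an angle $O(\varepsilon)$ with $\pm f_k$. Projecting (20) onto it gives

$$A_{k+1}\ge(1+\mu_k)(1-C\varepsilon^2)A_k-Cb_k.$$

Sum this over a subinterval $I=[s',t')$, and use (30) and $\Delta_I\le C\varepsilon\sum_{k\in I}A_k$. We obtain

$$A_{t'}\ge A_{s'}+\frac\varepsilon4\sum_{k\in I}A_k-C\varepsilon M_I.$$

First choose $s'$ to maximize $A_k$ on $[s,t')$. This shows that $M_{[s,t')}\le2A_{t'}$. Then choose $s'=s$. This gives

$$2A_{t'}\ge S_{t'}\equiv A_s+\frac\varepsilon4\sum_{s\le k<t'}A_k$$

for all $t'\in[s,t]$. Hence $S_{t'+1}\ge(1+\varepsilon/8)S_{t'}$, and the claim follows. ∎

### D.3 Proof of Theorem 3

**Part (a).** Let $t_*\le\infty$ be the first step with $\eta_t=\eta$. Consider the run that agrees with (6) before $t_*$ and makes no change of learning rate from $t_*$ onward. It is $\varepsilon$-gentle, so the results above apply to it with $\bar\eta=\eta$. For small $\varepsilon$, Lemma 5 gives $t_*>t_0$.

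By (6), at every step $t<t_*$ either $A_t>\sqrt2\,\varepsilon$ or $\mu_t\ge\varepsilon$. Since $A_{t_0}\ge1/n$, Lemma 10 shows that within $C\varepsilon^{-1}\log n$ steps either $t_*$ occurs or $A_t$ exceeds $\sqrt2\,\varepsilon$.

In the second case, every later stretch of steps with $A_t\le\sqrt2\,\varepsilon$ begins with $A_t\ge\varepsilon$. By Lemma 10, $A_t\ge\varepsilon/2$ until $t_*$. Since $\sum_tA_t^2\le C$, this can last for at most $C\varepsilon^{-2}$ steps.

At step $t_*$ we have $L_{t_*}\le\varepsilon^2n$ and

$$2-C\varepsilon\le\eta_{t_*-1}\lambda_{t_*}\le\eta\lambda_{t_*}\le2+\varepsilon.$$

So the full warm-up is $C\varepsilon$-gentle. Theorem 1, applied with $C\varepsilon$ in place of $\varepsilon$, gives the remaining claims.

**Part (b).** Apply Theorem 1 with $\bar\eta=2\eta_c$. Since $\tau(\eta)=O(\varepsilon)$, the lower bound on $p_t$ follows from Theorem 1(b) and (12).

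For the upper bound, let $M=\sup_{t\ge t_0}A_t$ and $\Delta=\lim_t\tau_t$. Both are $O(\varepsilon)$ by Lemma 9, and $\sum_tb_t\le C\varepsilon(M+\Delta)$ by (30). By (24)–(26) and Lemma 5,

$$|\theta_t-\theta_0|\le C\rho\,(M+\Delta+n^{-1/3})\qquad\text{for all }t.$$

We claim that $\Delta\ge c\varepsilon$. Suppose that $M+\Delta\le c_1\varepsilon$, where $c_1$ is a small fixed constant. By (12) at time $0$ and the law of large numbers, with high probability this implies $\|H_t-H_0\|\le Cc_1\varepsilon$ for all $t$. If $c_1$ is small enough, then $\mu_t\ge\varepsilon/2$ for all $t$, and Lemma 10 contradicts $A_t\to0$.

So $M+\Delta\ge c_1\varepsilon$. Moreover, $A_{t+1}\ge(1-C\varepsilon)A_t$ implies $\Delta\ge cM^2/\varepsilon$. These two inequalities prove the claim.

Now sum (25) over all steps, using $\phi_{\mathbf 1}(u_t)\ge\phi_{\mathbf 1}(u_0)-C\varepsilon\rho$. For large $n$, the limiting weights satisfy

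$$x_\alpha^Tu_\infty\le x_\alpha^Tu_0-c_2\varepsilon\,\phi_{\mathbf 1}(u_0)+C_2\varepsilon^2\rho$$

for some constants $c_2,C_2>0$. Fix $\beta\ne\alpha$ and a large constant $C_3$. For small $\varepsilon$, the right-hand side is negative on each of the two disjoint events

$$\{x_\alpha^Tu_0<-C_2\varepsilon^2\rho\},\qquad\{0<x_\alpha^Tu_0<c_2\varepsilon/2,\ \ x_\beta^Tu_0>1,\ \ \rho<C_3\}.$$

The first has probability at least $1/2-C\varepsilon^2$. The second has probability at least $c\varepsilon$, because $x_\alpha$ and $x_\beta$ are not parallel. By the law of large numbers, with high probability $p_t(x_\alpha)\le1/2-c\varepsilon$ for every $\alpha$ and all large $t$. ∎
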